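# From Many Neurons to Few: How Much Nonlinearity Does a Fibred Neural Network Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fibring combines neural networks by letting the activations of one set the weights of another. A fibred network can compute any polynomial with linear units alone, so nonlinear neurons are no longer its only source of nonlinearity. How many such neurons it still needs appears not to have been asked. We show that, for classification, the number is bounded in terms of the input dimension $n$ alone. With rational parameters and affine fibring functions, every classifier can be replaced by one with $n$ truncated ReLU neurons that makes the same decisions outside a hypersurface, and $n$ is optimal. Making the same decisions on every real input has a quadratic cost: $n(n+1)/2+1$ neurons always suffice, and $n(n+1)/2$ are sometimes necessary. The bounds previously obtainable from real algebraic geometry were at least exponential. We apply the results to Graph Neural Networks (GNNs), Graph Attention Networks (GATs) and Transformer encoders.

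## 1 Introduction

A recurring aim of neurosymbolic AI is to separate the logical part of a neural computation from its arithmetic. In a network with piecewise linear activations, the logical part sits in the nonlinear neurons. Each makes a case distinction, and once the cases are known, only arithmetic remains.

Fibring of neural networks (Garcez & Gabbay, 2004), modelled on fibring of logics (Gabbay, 1999), strengthens the arithmetic. An activation of a parent network can become a weight of a child, so values can be multiplied and linear units can represent polynomials. El Harzli et al. (2025) extended the definition to trees of networks, related it to fibred modal logics on Boolean inputs, and used it to describe GNNs, GATs and Transformer encoders with truncated ReLU activations.

This raises a question: *once networks can be fibred, how many nonlinear neurons does a classifier need?* Without fibring there is no bound even for one input, since $k$ truncated ReLU neurons produce at most $3^k$ affine pieces. With fibring, none are needed on Boolean inputs, by interpolation. The substantial case is that of continuous inputs, where the classes touch and no margin separates them.

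Earlier work addresses three neighbouring questions. The first is *representation* (which functions can networks with products compute?), studied for hypernetworks and attention by Jayakumar et al. (2020) and Lai et al. (2024). The second is *approximation at fixed size*, which Maiorov & Pinkus (1999) achieved with a specially constructed activation. The third and closest is *description length* (how many polynomial inequalities define a set?). By the Bröcker–Scheiderer theorem, a conjunction of strict inequalities in $\mathbb R^n$ can be shortened to $n$ inequalities, and a conjunction of non-strict ones to $n(n+1)/2$ (Scheiderer, 1989; Bröcker, 1991). Decision regions, however, need not be conjunctions. General semialgebraic sets also have descriptions of length bounded in $n$ (Bröcker, 1991; Andradas et al., 1996), and these yield networks with one neuron per inequality. The published bounds known to us are at least exponential in $n$.

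In this paper, we determine the worst-case number of nonlinear neurons, exactly for one notion of agreement and to within one for another. We prove that:

1. $n$ neurons suffice to reproduce any classifier outside a hypersurface, and $n-1$ do not;
2. $n(n+1)/2+1$ neurons suffice to reproduce it everywhere, and fewer than $n(n+1)/2$ do not.

The main step is Lemma 4.3. The orders of magnitude of any finite list of polynomials in $n$ variables have at most $n$ degrees of freedom, and a single absolute value can remove one of them everywhere at once.

Several ingredients are classical. The bound on degrees of freedom goes back to Bergman (1971), and the control of magnitudes by sums of monomials is in the spirit of Viro (2001). Separating sets with square roots goes back to Mostowski (1976). Gluing by Łojasiewicz's inequality is standard in work on description length (e.g. Averkov & Bröcker, 2012). Our lower bounds adapt the method of fans of orderings (Andradas et al., 1996; compare Rabin, 1972) and, like Scheiderer's examples, accumulate a cost over all dimensions. The additional difficulty is that a neuron may use the outputs of earlier neurons.

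Section 2 collects the results we cite, and Section 3 defines the networks. Section 4 proves the upper and lower bounds. Section 5 applies them to graph and attention architectures, and Section 6 discusses what remains open.

## 2 Preliminaries

Throughout, $n\ge1$, polynomials have rational coefficients, and signs take values in $\{-1,0,1\}$. We write $f\asymp g$ if $f/g$ lies between two positive constants.

A subset of $\mathbb R^n$ is *semialgebraic* if membership in it is determined by the signs of finitely many polynomials. By Tarski's theorem, this covers every set definable without parameters in the ordered field of reals.

An *algebraic set* $Z$ is a common zero set of polynomials. We write $P_Z$ for a nonnegative polynomial with zero set $Z$. Irreducibility and dimension are taken over $\mathbb Q$, with $\dim\emptyset=-1$. If $\dim Z\le d$, any $d+1$ polynomials satisfy a nonzero polynomial relation on $Z$. Moreover, a polynomial that vanishes identically on no irreducible component of $Z$ cuts out a subset of dimension at most $d-1$. Two non-proportional irreducible polynomials have a common zero set of dimension at most $n-2$.

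A *complete fan* is a finite family of pointed rational polyhedral cones that covers $\mathbb R^m$, is closed under taking faces, and in which any two cones meet in a common face. It is *unimodular* if each cone is generated by part of a basis of $\mathbb Z^m$. A continuous function on $\mathbb R^m$ is *integral* if it is a linear form with integer coefficients on each cone of some complete fan. Such functions are Lipschitz.

We use four known facts.

- **(F1)** Every complete fan has a unimodular refinement (Cox et al., 2011, Theorem 11.1.9).
- **(F2)** A continuous piecewise linear function on $\mathbb R^m$ is a maximum of minima of its linear pieces (Ovchinnikov, 2002). Hence every integral function has the form $\min_{u\in A}\langle u,\cdot\rangle-\min_{v\in B}\langle v,\cdot\rangle$ for finite nonempty $A,B\subset\mathbb Z^m$.
- **(F3)** Let $f,g$ be continuous semialgebraic functions on a closed semialgebraic set, with $f=0$ wherever $g=0$. Then $|f|^N\le c\,(1+\|x\|^2)^M|g|$ on that set for some positive integers $c,M,N$, and $N$ can be taken odd. This is Łojasiewicz's inequality (Bochnak et al., 1998, Section 2.6; Averkov & Bröcker, 2012, Theorem 2.1).
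- **(F4)** Let $K_C\subset\mathbb R^m$ consist of the vectors whose nonzero coordinates have absolute value in $[1/C,C]$. Every $\{-1,1\}$-valued function of the sign vector equals the sign of a polynomial on $K_C$. This follows from Weierstrass approximation, since $K_C$ is compact and the function is continuous on it.

## 3 Affine Fibred Networks

Following El Harzli et al. (2025), a *fibred network* is a finite tree of neural architectures, with rational parameters at the root. Each edge carries a layer of the parent, a set of positions in that layer, and a *fibring function*. When the computation reaches that layer, the fibring function turns the current pre-activation vector into weights, biases and an input for the child. The child is evaluated recursively, and its output overwrites the designated positions.

An unrestricted fibring function could perform the whole classification itself, so we use the simplest kind that multiplies.

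**Definition 3.1.** A fibred network is *affine* if its fibring functions are affine maps with rational coefficients, and each hidden unit applies either the identity or the truncated ReLU $\sigma(t)=\min(1,\max(0,t))$. Units of the second kind, counted over the whole tree, are its *nonlinear neurons*.

A network computing $F:\mathbb R^n\to\mathbb R$ *decides* the set $\{F>0\}$. It decides $S$ *almost everywhere* if $\{F>0\}$ and $S$ agree outside the zero set of a nonzero polynomial.

A *$k$-circuit* is a straight-line computation from inputs and rational constants that uses addition, multiplication and at most $k$ applications of $\sigma$.

**Proposition 3.2.** *Affine fibred networks with at most $k$ nonlinear neurons compute the same functions as $k$-circuits. Trees of depth at most one suffice.*

*Proof.* Each node of the tree is evaluated once, and every operation other than $\sigma$ is polynomial. Conversely, give the root one layer per instruction, with identity units carrying earlier values forward. To form $ab$, call a child consisting of one linear unit with weight $a$, bias $0$ and input $b$. ∎

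In particular, every set decided by an affine fibred network is open and semialgebraic.

Our constructions are easier to write as *programs*. These are straight-line computations using rational constants, addition, multiplication, reciprocals and absolute values. The *cost* of a program is its number of absolute values. A value is *defined* at an input if no instruction leading to it divides by zero, and it is continuous where defined.

**Lemma 3.3.** *For every program of cost $k$, there is a division-free program of cost $k$ that computes, for each value $G$ of the first, a value with the same sign as $G$ wherever $G$ is defined. A division-free program of cost $k$ is equivalent to a $k$-circuit.*

*Proof.* Represent each value as $A/B$, with $B>0$ wherever the value is defined. Use the usual rules for sums and products, together with $(A/B)^{-1}=AB/A^2$ and $|A/B|=|A|/B$. The numerators have the required signs. The second statement follows from
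$$|t|=t+2\,(1-\sigma(t))\,(\sigma(t)-t).\qquad ∎$$

## 4 The Number of Nonlinear Neurons

### 4.1 Upper bounds

Membership in a semialgebraic set depends on the signs of some polynomials $z_1,\dots,z_m$. If we can rescale each $z_i$ by a positive factor so that $|z_i|\asymp1$, then (F4) finishes the classification. Dividing by $|z_i|$ does this at cost $m$. We show how to do it at cost $n$.

**Orders of magnitude.** Let $T=(\mathbb R\setminus\{0\})^m$, and let $U\supset T$ be the set of vectors with at most one zero coordinate. For $z\in T$, put
$$\ell(z)=(-\log|z_1|,\dots,-\log|z_m|),$$
so that $|z^u|=\exp(-\langle u,\ell(z)\rangle)$ for $u\in\mathbb Z^m$.

**Definition 4.1.** A set $Y\subseteq T$ has *rank at most $r$* if $\ell(Y)$ lies within bounded distance of a finite union of rational linear subspaces of dimension at most $r$.

A set of rank at most $0$ is contained in some $K_C$.

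**Lemma 4.2.** *If $z=(z_1,\dots,z_m)$ is a tuple of polynomials and $Z$ is an algebraic set with $\dim Z\le d$, then $z(Z)\cap T$ has rank at most $d$.*

*Proof.* Consider points at which $\ell(z)$ is within a fixed distance of a rational subspace $V$ of dimension $r>d$. Choose $r$ coordinates that are linearly independent on $V$. The corresponding $z_i$ satisfy a nonzero relation $\sum_u a_uz^u=0$ on $Z$.

At each point, the largest term of this relation is at most the sum of the others in absolute value. Thus the two largest terms have bounded ratio, and $\langle u-u',\ell(z)\rangle$ is bounded for one of finitely many pairs $u\ne u'$. The form $u-u'$ is nonzero on $V$, so $\ell(z)$ is within bounded distance of $V\cap(u-u')^\perp$.

We may therefore replace $V$ by finitely many rational subspaces of dimension $r-1$. Start with $V=\mathbb R^m$ and repeat. ∎

**Lemma 4.3 (Rank reduction).** *Let $Y\subseteq T$ have rank at most $r$, where $r\ge1$. There is a program $R:T\to T$ of cost at most one that preserves the sign of every coordinate and for which $R(Y)$ has rank at most $r-1$. If $r\ge2$, then $R$ is defined and preserves signs on all of $U$.*

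*Proof idea.* Cover $\ell(Y)$, up to bounded error, by $r$-dimensional cones, and slide each point along the diagonal of its cone until it meets a face. Sums of squares only provide rescalings with even exponents, whereas this slide needs an odd one. One rational function $p$ supplies it for all cones together. The terms of $p$ can cancel, but the slide fails only near hyperplanes containing the diagonal, where the rank is already smaller.

*Proof.* If $r>m$, take the identity. Assume $r\le m$.

*Step 1: even exponents.* For an integral function $h$, choose $A,B$ as in (F2) and put
$$E_h(z)=\frac{\sum_{u\in A}z^{2u}}{\sum_{v\in B}z^{2v}}\ \asymp\ \exp(-2h(\ell(z)))\qquad(z\in T).$$
Extracting the lowest power of each variable gives
$$E_h=\Big(\prod_i z_i^{2h(\mathbf e_i)}\Big)\frac{P}{Q},\tag{1}$$
where the $\mathbf e_i$ are the standard basis vectors, and $P,Q$ are sums of squares of monomials, divisible by no variable. In particular, $P,Q>0$ on $U$.

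*Step 2: the program.* Take finitely many rational hyperplanes, including the coordinate hyperplanes, whose intersections include all the subspaces witnessing the rank of $Y$. By (F1), the fan they cut out has a unimodular refinement $\Sigma$. Each $\mathbf e_i$ generates a ray of $\Sigma$, and $\ell(Y)$ lies within bounded distance of the $r$-dimensional cones of $\Sigma$.

We write $\rho$ for primitive generators of rays, and $\rho\in\tau$ when $\rho$ is a generator of the cone $\tau$. Every $y\in\mathbb R^m$ is uniquely $\sum_\rho c_\rho(y)\rho$, with nonnegative coefficients supported on one cone. By unimodularity, each $c_\rho$ is integral. For each $r$-dimensional cone $\tau$, put
$$\lambda_\tau=\min_{\rho\in\tau}c_\rho,\qquad \delta_\tau=\sum_{\rho\notin\tau}c_\rho,\qquad b_\tau=\sum_{\rho\in\tau}\rho .$$

For $\rho\in\tau$, choose $u_{\tau\rho}\in\mathbb Z^m$ whose inner product is $1$ with $\rho$ and $0$ with the other generators of $\tau$. For a sufficiently large integer $N$,
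$$g_{\tau\rho}:=\langle u_{\tau\rho},\cdot\rangle+2N\delta_\tau\ \ge\ c_\rho+2\delta_\tau\ \ge\ 0\tag{2}$$
on $\mathbb R^m$, and $g_{\tau\rho}=c_\rho$ on the cone $\tau$. With $\tau$ ranging over the $r$-dimensional cones, define
$$p=\sum_\tau\sum_{\rho\in\tau}z^{u_{\tau\rho}}E_{N\delta_\tau},\qquad \eta_\tau=|p|+E_{\lambda_\tau},\qquad R(z)_i=z_i\prod_\tau\eta_\tau^{-(b_\tau)_i}.$$
The only absolute value is $|p|$. Since $\eta_\tau>0$ on $T$, signs are preserved there.

*Step 3: extension to $U$.* By (1), each term of $p$ is a monomial times a quotient of polynomials positive on $U$. The exponents of the monomial are $g_{\tau\rho}(\mathbf e_i)\ge0$. Written this way, $p$ is defined on $U$.

If $r\ge2$, then $\lambda_\tau(\mathbf e_i)=0$, because only one $c_\rho$ is nonzero at $\mathbf e_i$. So $E_{\lambda_\tau}$, written as in (1), is positive on $U$, and so is $\eta_\tau$. This proves the last assertion.

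*Step 4: the rank drops.* Let $z\in Y$. Choose a point $y$ within bounded distance of $\ell(z)$ and lying in an $r$-dimensional cone $\kappa$. Put $\lambda=\lambda_\kappa(y)\ge0$. All constants below are independent of $z$. Since integral functions are Lipschitz, the $(\tau,\rho)$ term of $p$ has absolute value $\asymp\exp(-g_{\tau\rho}(y))$.

If $\tau\ne\kappa$, each of the two cones has a generator that the other lacks. Hence $\delta_\tau(y)\ge\lambda$ and $\lambda_\tau(y)=0$. By (2),
$$p=\sum_{\rho\in\kappa}p_\rho+O(e^{-2\lambda}),\qquad |p_\rho|\asymp e^{-c_\rho(y)},\tag{3}$$
where $p_\rho$ is the $(\kappa,\rho)$ term. Thus $|p|=O(e^{-\lambda})$, and $\eta_\tau\asymp1$ for $\tau\ne\kappa$. It follows that
$$\ell(R(z))=y+(\log\eta_\kappa)\,b_\kappa+O(1).\tag{4}$$

Choose $\rho\in\kappa$ with $c_\rho(y)=\lambda$, and let $D$ be a large constant.

Suppose first that $c_{\rho'}(y)\le\lambda+D$ for another generator $\rho'$ of $\kappa$. Consider the hyperplane of $\operatorname{span}\kappa$ on which the coefficients of $\rho$ and $\rho'$ are equal. It contains $b_\kappa$, and $y$ is within bounded distance of it. By (4), so is $\ell(R(z))$, whatever the value of $\eta_\kappa$.

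Otherwise, for $D$ large enough, $p_\rho$ dominates the sum over $\kappa$ in (3). Then $|p|\ge ae^{-\lambda}-a'e^{-2\lambda}$ for constants $a,a'>0$. Since $E_{\lambda_\kappa}\asymp e^{-2\lambda}$, we get $e^{-\lambda}=O(\eta_\kappa)$, and hence $\eta_\kappa\asymp e^{-\lambda}$. Now (4) reads $\ell(R(z))=y-\lambda b_\kappa+O(1)$, and $y-\lambda b_\kappa$ lies in the span of the generators other than $\rho$.

In both cases, $\ell(R(z))$ is within bounded distance of one of finitely many rational subspaces of dimension $r-1$. ∎

**From rank reduction to classifiers.** We first treat all but a lower-dimensional part of an algebraic set.

**Proposition 4.4.** *Let $S$ be semialgebraic, and let $Z$ be algebraic with $\dim Z\le d$, where $d\ge0$. There are an algebraic set $Z'\subseteq Z$ with $\dim Z'\le d-1$ and a division-free program $F$ of cost at most $d$ such that $F$ is zero on $Z'$, positive on $(Z\setminus Z')\cap S$, and negative on $(Z\setminus Z')\setminus S$.*

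*Proof.* For a polynomial $f$, let $Z_f$ be the union of the components of $Z$ on which $f$ does not vanish identically, and put $f^\pm=f\pm P_{Z_f}$. Neither $f^+$ nor $f^-$ vanishes identically on a component of $Z$. On $Z_f$, both equal $f$. On $Z\setminus Z_f$, they have opposite signs and $f=0$. Their signs therefore determine that of $f$ on $Z$.

Let $z$ list $f^+$ and $f^-$ for all the polynomials $f$ describing $S$. Let $Z'$ be the part of $Z$ where some $z_i$ vanishes. By Lemma 4.2, $z(Z\setminus Z')$ has rank at most $d$. Applying Lemma 4.3 $d$ times maps this set into some $K_C$ without changing signs. Compose with a polynomial from (F4), remove divisions by Lemma 3.3, and multiply by $P_{Z'}$. ∎

**Theorem 4.5.** *Let $S\subseteq\mathbb R^n$ be semialgebraic.*

*(a) An affine fibred network with at most $n$ nonlinear neurons decides $S$ almost everywhere.*

*(b) If $S$ is open, an affine fibred network with at most $n(n+1)/2+1$ nonlinear neurons decides $S$.*

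*In particular, both statements apply to the set decided by any affine fibred network with $n$ inputs.*

*Proof idea.* For (b), we classify the exceptional set in turn, then its exceptional set, and so on. One further neuron per dimension prevents these partial classifiers from accepting points outside $S$. The two highest dimensions share their rank reductions.

*Proof.* Part (a) is Proposition 4.4 for $Z=\mathbb R^n$, together with Lemma 3.3 and Proposition 3.2.

For (b), we construct algebraic sets $\mathbb R^n=Z_n\supseteq\dots\supseteq Z_{-1}=\emptyset$ with $\dim Z_d\le d$, and division-free programs $F_d$, such that
$$F_d=0\text{ on }Z_{d-1},\qquad \{x\in Z_d:F_d(x)>0\}=S\cap(Z_d\setminus Z_{d-1}).\tag{5}$$

*The two highest dimensions.* Let $z_1,\dots,z_m$ be pairwise non-proportional irreducible polynomials whose signs determine membership in $S$. Let $Z_{n-1}$ and $Z_{n-2}$ be the sets where at least one and at least two of them vanish. Then $z$ maps $\mathbb R^n\setminus Z_{n-2}$ into $U$.

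Apply Lemma 4.2, and then Lemma 4.3 for $r=n,\dots,2$. At cost at most $n-1$, we obtain a tuple $z'$ that is defined and continuous outside $Z_{n-2}$ and has the same signs as $z$ there. Outside $Z_{n-1}$, the vector $\ell(z')$ lies within some distance $D$ of finitely many lines through the origin. One more application of Lemma 4.3, followed by (F4), classifies all points outside $Z_{n-1}$.

Now let $x\in Z_{n-1}\setminus Z_{n-2}$, with $z_i(x)=0$. Approach $x$ by a sequence outside $Z_{n-1}$ along which $\ell(z')$ stays within distance $D$ of a single line. The $i$th coordinate of $\ell(z')$ tends to infinity while the others converge, so this line is $\mathbb R\mathbf e_i$. Consequently $z'(x)\in K_{e^D}$. By (F4), one polynomial in $z'$ classifies all of $Z_{n-1}\setminus Z_{n-2}$, at no further cost.

Remove divisions from this two-output program, and multiply its outputs by $P_{Z_{n-1}}$ and $P_{Z_{n-2}}$ respectively. This gives $F_n$ and $F_{n-1}$ at a joint cost of at most $n$.

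*Lower dimensions.* For $d=n-2,\dots,0$, Proposition 4.4 applied to $Z_d$ gives $Z_{d-1}$ and $F_d$ at cost at most $d$.

*Gluing.* Let $0\le d<n$. On the closed set $\mathbb R^n\setminus S$, property (5) shows that $\max(F_d,0)$ vanishes wherever $P_{Z_d}$ does. By (F3), there are $c$, $M$ and an odd $N$ such that
$$H_d=F_d^N-c\,(1+\|x\|^2)^MP_{Z_d}$$
is nonpositive outside $S$. It is positive on $S\cap(Z_d\setminus Z_{d-1})$. Put
$$F=F_n+\sum_{d=0}^{n-1}\big(H_d+|H_d|\big).$$
Outside $S$, every summand is nonpositive. At a point of $S$, every summand is nonnegative and at least one is positive. Hence $S=\{F>0\}$. The total cost is at most
$$n+\sum_{d=0}^{n-2}d+n=\frac{n(n+1)}2+1.\qquad ∎$$

### 4.2 Lower bounds

**Eventual signs.** Fix $d\ge0$ and a positive algebraic number $\theta$ such that $-\theta$ has the same minimal polynomial. Let $s=(s_0,\dots,s_d)$ range over the group $\{\pm1\}^{d+1}$, with identity $\mathbf 1$.

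A property of $t=(t_0,\dots,t_d)$ holds *eventually along $s$* if it holds at
$$t=(s_0\theta,\ s_1\varepsilon_1,\ \dots,\ s_d\varepsilon_d)$$
for all sufficiently small $\varepsilon_1>0$, all sufficiently small $\varepsilon_2>0$ depending on $\varepsilon_1$, and so on. Finitely many properties that hold eventually along $s$ hold together at some point.

A polynomial $q(t)$ is *null* if $q(\theta,\cdot)$ is identically zero, or equivalently if $q(-\theta,\cdot)$ is. If $q$ is not null, write $q=\sum_a c_a(t_0)\,t_1^{a_1}\cdots t_d^{a_d}$. Among the exponents with $c_a(\theta)\ne0$, equivalently $c_a(-\theta)\ne0$, choose the one with $(a_d,\dots,a_1)$ lexicographically least. The eventual sign of $q$ along $s$ is then
$$\operatorname{sgn}c_a(s_0\theta)\cdot s_1^{a_1}\cdots s_d^{a_d}\ne0 .$$
Up to a constant sign, this is a homomorphism in $s$. So for every $q$, the set $\Gamma(q)$ of those $s$ along which $q$ has the same eventual sign as along $\mathbf 1$ is a subgroup of index at most two.

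**Lemma 4.6.** *Let $F$ be a circuit with $k$ applications of $\sigma$, and let $\varphi:\mathbb R^{d+1}\to\mathbb R^n$ be a polynomial map. There are polynomials $q_1,\dots,q_k,q$ such that, eventually along $\mathbf 1$, the argument of the $j$th application on input $\varphi(t)$ is $q_j(t)$, and $F(\varphi(t))=q(t)$. Moreover:*

*(a) each $\Gamma_j:=\Gamma(q_j)\cap\Gamma(q_j-1)$ has index at most two;*

*(b) if $s\in\bigcap_j\Gamma_j$, then $F(\varphi(t))=q(t)$ eventually along $s$.*

*Proof.* Proceed in order of evaluation. The eventual signs of $q_j$ and $q_j-1$ select one of the polynomials $0$, $q_j$, $1$ to which $\sigma(q_j)$ is eventually equal. Substituting it gives $q_{j+1}$, and finally $q$. Along any $s\in\bigcap_j\Gamma_j$ the same substitutions are valid, which proves (b).

For (a), let $c(t_0)=q_j(t_0,0,\dots,0)$. If $c(\theta)=b\in\{0,1\}$, then also $c(-\theta)=b$. In that case $q_j-(1-b)$ has the same eventual sign along every $s$, so $\Gamma_j=\Gamma(q_j-b)$. Otherwise, the eventual signs of both $q_j$ and $q_j-1$ depend only on $s_0$. ∎

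**Theorem 4.7.** *For every $n\ge1$:*

*(a) some open semialgebraic subset of $\mathbb R^n$ is not decided almost everywhere by any affine fibred network with fewer than $n$ nonlinear neurons;*

*(b) some open semialgebraic subset of $\mathbb R^n$ is not decided by any affine fibred network with fewer than $n(n+1)/2$ nonlinear neurons.*

By Theorem 4.5(b), both sets are themselves decided by affine fibred networks.

*Proof idea.* Singling out one of $2^{d+1}$ directions of approach takes $d+1$ case distinctions. For (b), we pose such a problem in each dimension $d<n$. An iterated Whitney umbrella makes all the directions in dimension $d$ converge to a single direction in dimension $d-1$. By continuity, a neuron used in a lower dimension cannot tell them apart, so the costs add up.

*Proof.* By Proposition 3.2, it suffices to consider a circuit $F$ with $k$ applications of $\sigma$.

(a) Let $S=\{x_1>\sqrt2,\ x_2>0,\ \dots,\ x_n>0\}$, and suppose that $F$ decides $S$ almost everywhere. Apply Lemma 4.6 with $d=n$, $\theta=\sqrt2$ and $\varphi(t)=(t_0+t_1,t_2,\dots,t_n)$.

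Eventually along any $s$, the point $\varphi(t)$ avoids the exceptional hypersurface, and it lies in $S$ exactly when $s=\mathbf 1$. If $k<n$, the subgroup $\Gamma(q)\cap\bigcap_j\Gamma_j$ has index at most $2^{k+1}<2^{n+1}$, so it contains some $s\ne\mathbf 1$. Then $F(\varphi(t))$ is eventually positive along $s$, a contradiction.

(b) *The set.* Use coordinates $(u_1,\dots,u_{n-1},w)$ and put $u_0=\sqrt2$. Let $K$ be the graph, over $u_1,\dots,u_{n-1}\ge0$, of
$$H(u)=u_0+\sum_{0\le i<j\le n-1}u_j\,u_i^{\,2^{i-j}} .$$
The set $S=\mathbb R^n\setminus K$ is semialgebraic, open and dense. Suppose that $F$ decides $S$. By continuity, $F=0$ on $K$.

For $0\le d\le n-1$, let $\theta_d$ be the positive root of $X^{2^{d+1}}-2$. This polynomial is irreducible by Eisenstein's criterion, and $-\theta_d$ is also a root. Define $\varphi_d(t_0,\dots,t_d)=(u_1,\dots,u_{n-1},w)$ by
$$u_i=t_i^{2^{d-i}}\ \ (1\le i\le d),\qquad u_i=0\ \ (i>d),\qquad w=t_0^{2^d}+\sum_{0\le i<j\le d}(t_it_j)^{2^{d-j}} .$$

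If $t_0=\pm\theta_d$ and all $t_i$ are nonzero, then
$$\varphi_d(t)\in K\iff t_0,\dots,t_d>0.\tag{6}$$
For $d=0$ this is immediate. For $d\ge1$, membership in $K$ requires $u_d=t_d>0$, and in that case $w-H(u)=t_d\sum_{i<d}(t_i-|t_i|)$.

For $d\ge1$ we also have $\theta_d^2=\theta_{d-1}$ and
$$\varphi_d(t_0,\dots,t_{d-1},0)=\varphi_{d-1}(t_0^2,\dots,t_{d-1}^2).\tag{7}$$

Apply Lemma 4.6 to $\varphi_d$ and $\theta_d$, obtaining $q_j^d$, $q^d$ and $\Gamma_j^d$. Let $L_d$ be the set of indices $j$ for which neither $q_j^d$ nor $q_j^d-1$ is null, and put $L_{-1}=\emptyset$. If $j\notin L_d$, then $q_j^d$ is the same constant along every $s$, so $\Gamma_j^d$ is the whole group.

*Neurons cannot be reused.* Let $d\ge1$ and $j\in L_{d-1}$. The argument of the $j$th application of $\sigma$ is continuous on $\mathbb R^n$. Letting $t_d\to0^+$ and using (7), we find that
$$q_j^d(t_0,\dots,t_{d-1},0)=q_j^{d-1}(t_0^2,\dots,t_{d-1}^2)\tag{8}$$
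eventually along $\mathbf 1$. The difference of the two sides is therefore null. Hence (8) holds for $t_0=\pm\theta_d$ and all $t_1,\dots,t_{d-1}$.

Let $b\in\{0,1\}$. Since $j\in L_{d-1}$, the polynomial $q_j^{d-1}-b$ has a nonzero eventual sign along $\mathbf 1$. Squaring sends every direction to $\mathbf 1$. By (8) and continuity in $t_d$, the polynomial $q_j^d-b$ has that same eventual sign along every $s$. Thus $j\in L_d$, and $\Gamma_j^d$ is again the whole group.

*Counting.* Only indices in $L_d\setminus L_{d-1}$ can give a proper subgroup $\Gamma_j^d$. If there were at most $d$ such indices, Lemma 4.6(a) would give some $s\ne\mathbf 1$ in $\bigcap_j\Gamma_j^d$.

By (6), $F(\varphi_d(t))$ is eventually zero along $\mathbf 1$, so $q^d$ is null. By Lemma 4.6(b), $F(\varphi_d(t))$ is then eventually zero along $s$. But these points lie in $S$ by (6), a contradiction. Since the sets $L_d$ increase with $d$,
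$$k\ \ge\ \sum_{d=0}^{n-1}|L_d\setminus L_{d-1}|\ \ge\ \sum_{d=0}^{n-1}(d+1)=\frac{n(n+1)}2.\qquad ∎$$

*Remark:* The gap between linear and quadratic persists if correctness is required only on $\mathbb Q^n$. Part (a) is unchanged, because $t$ can be chosen to make $\varphi(t)$ rational. In part (b), delete $t_0$, $u_0$ and every term involving them. Each $\varphi_d$ then maps rational points to rational points, and $F$ still vanishes at the rational points of $K$. The groups become $\{\pm1\}^d$, so the same argument gives $k\ge n(n-1)/2$.

Theorems 4.5 and 4.7 also hold with ReLU in place of $\sigma$. The upper bounds use only absolute values, and the lower bounds then have one breakpoint to track instead of two.

## 5 Application to GNNs, GATs and Transformer Encoders

The quadratic lower bound relies on the continuity of neurons. With discrete case distinctions, the cost is linear on all inputs. A *sign test* returns the sign of a polynomial at the input, and the polynomial may depend on earlier answers.

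**Proposition 5.1.** *Membership in any semialgebraic subset of $\mathbb R^n$ can be decided on every input by $n+1$ sign tests, and this is optimal.*

*Proof idea.* Resolve the absolute values of Proposition 4.4 one at a time, and let the first test also detect the exceptional set. The details are in Appendix A.

For comparison, Grigoriev (2000) determines the entire sign vector of a family of polynomials with a number of tests logarithmic in the number of realizable sign vectors. Proposition 5.1 shows that, for deciding membership, the dependence on the family can be removed.

Now fix a GNN, a hard-attention GAT or a hard-attention Transformer encoder as defined by El Harzli et al. (2025), with rational coefficients, truncated ReLU activations and input dimension $d_0$. Fix also a graph or sequence with $v$ nodes or positions, and one node or position to be classified. Let the features range over the reals, and put $n=d_0v$.

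**Corollary 5.2.** *Whatever the width and number of layers of the model, its decision as a function of the features is reproduced:*

*(a) almost everywhere by an affine fibred network with at most $n$ nonlinear neurons;*

*(b) everywhere by $n+1$ sign tests;*

*(c) for a GNN, everywhere by an affine fibred network with at most $n(n+1)/2+1$ nonlinear neurons.*

*Proof.* Each layer, including hardmax, is definable in the ordered field of reals. The accepted feature assignments therefore form a semialgebraic set. For a GNN, this set is open by continuity. Apply Theorem 4.5 and Proposition 5.1. ∎

Like Theorem 5.1 of El Harzli et al., this description depends on the graph and the node. Their construction preserves the output value, using an unravelling tree and fibring functions that vary with the features. Ours preserves only the decision, but uses a single network of fibring depth at most one that takes all the features as input.

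## 6 Discussion, Conclusion and Future Work

The results count nonlinear neurons, and they trade these for arithmetic. We have not bounded the number of linear units, the number of fibring edges or the size of the weights, so the construction is not a practical compression method. The restriction to classification is also essential. A $k$-circuit has at most $3^k$ distinct polynomial pieces, so no bound in terms of $n$ can hold if output values must be preserved.

We fall one neuron short of an exact answer for agreement everywhere. The worst case is $n(n+1)/2$ or $n(n+1)/2+1$, and we do not know which. Two further questions concern the shape of the small network. For fixed $n$, can its total size be polynomial in that of the original? And how many nonlinear neurons are needed if none may depend on another?

Fibring therefore changes what the nonlinear neurons of a classifier have to pay for. Without it, their number must grow with the intricacy of the decision boundary. With it, the input dimension bounds their number: $n$ are needed in the worst case outside a hypersurface, and about $n^2/2$ to be correct on the hypersurface as well.

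## A Proof of Proposition 5.1

We show by induction on $d$ that $d+1$ tests decide membership in $S$ for inputs known to lie in an algebraic set $Z$ with $\dim Z\le d$. Take $F$ and $Z'$ from Proposition 4.4. If $d=0$, then $Z'$ is empty and $F$ is a polynomial, so one test suffices.

Let $d\ge1$. By padding, we may assume that $F$ has exactly $d$ absolute values. The argument $a$ of the first is a polynomial. Form $a^+$ as in the proof of Proposition 4.4, and test $P_{Z'}\,a^+$.

If the answer is zero, the input lies in $Z'\cup(Z\cap\{a^+=0\})$. This set has dimension at most $d-1$, so $d$ further tests suffice by induction.

Otherwise, the input $x$ lies outside $Z'$, and either $a(x)=0$ or $a(x)=a^+(x)$. In both cases $|a(x)|=\operatorname{sgn}(a^+(x))\,a(x)$. Substituting this turns the argument of the second absolute value into a known polynomial, which we test next. After $d$ tests in all, the value $F(x)$ is given by a known polynomial, and one more test decides membership.

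For optimality, take $S$ and $\varphi$ from the proof of Theorem 4.7(a). Eventually along $\mathbf 1$, a procedure making at most $n$ tests queries a fixed sequence of at most $n$ polynomials $f_j$. The subgroups $\Gamma(f_j\circ\varphi)$ of $\{\pm1\}^{n+1}$ have a common element $s\ne\mathbf 1$. Eventually along $s$, the procedure receives the same answers, and so it accepts a point outside $S$. ∎
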